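# Tight Space Bounds for Sampling Tied Self-Attention in Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the memory needed to sample an entry of the self-attention matrix $AA^\top$ with probability proportional to the $p$-th power of its magnitude, when $A\in\mathbb Z^{n\times d}$ is updated in a turnstile stream. We give upper and lower bounds that match up to polylogarithmic factors, for all $n,d$ and every fixed $p\ge2$. For $d\ge n^{2/p}$, the answer is $n^{4(p-1)/p^2}$ bits when $p\le4$ and $n^{1-1/p}$ bits when $p\ge4$. The cost is thus not monotone in the degree. It is linear at $p=2$, sublinear for every $p>2$, and smallest at $p=4$, where it is $n^{3/4}$.

## 1 Introduction

The attention mechanism compares all pairs among $n$ tokens, so its cost grows quadratically with the context. Song, Xie and Zhou [SXZ25] proposed sampling the important pairs from a small summary of a stream. They write the attention matrix $A_1XA_2^\top$ as $(A_1\otimes A_2)\operatorname{vec}(X)$, prove that softmax sampling needs linear space, and turn to polynomial attention.

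For degree two, fixed weights $X$ and one changing factor, their tensor sampler uses $O(nd)$ space. Their lower bounds for polynomial sampling place the weights in the stream, so they do not cover fixed weights. Higher degrees, such as the degree four used in [KMZ24], are not treated. This leads to the following question:

> *With the weights fixed, how much memory does it take to sample from a polynomial self-attention matrix?*

**Tied self-attention samplers.** We answer the question for self-attention ($A_1=A_2=A$) with shared query and key maps, as in [KKL20]. Then $X=QQ^\top$, and we absorb $Q$ into $A$.

**Definition 1.1 (Self-attention sampler).** Let $A\neq0$ have rows $a_1,\dots,a_n$. Put
$$G=AA^\top,\qquad F=\sum_{i,j}|G_{ij}|^p,\qquad \mu_A(i,j)=|G_{ij}|^p/F.$$
A $(p,\epsilon)$-sampler makes one pass over a turnstile stream defining $A$ and outputs a pair whose law is within total variation distance $\epsilon$ of $\mu_A$.

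**Theorem 1.2.** *Fix a real $p\ge2$. Let $m=\min\{d,\lfloor n^{2/p}\rfloor\}$ and*
$$S=\begin{cases}n^{1-2/p}\,m^{3-p/2-2/p},&2\le p\le4,\\ n^{1-2/p}\,m^{1/2},&p\ge4.\end{cases}$$
*There is a $(p,\epsilon)$-sampler using $S\cdot\operatorname{poly}(1/\epsilon,\log n)$ bits. For some constant $\epsilon_p>0$, every $(p,\epsilon_p)$-sampler uses $S/\operatorname{polylog}n$ bits.*

For $d\ge n^{2/p}$, this gives:

| Degree $p$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Space | $n$ | $n^{8/9}$ | $n^{3/4}$ | $n^{5/6}$ | $n^{7/8}$ |

The proof has three parts:

- A routine reduction from set disjointness gives a lower bound of $\widetilde\Omega(n^{1-2/p}\sqrt m)$ for every degree (see Theorem 4.2).
- We construct a linear sketch of size $\widetilde O(S)$ (see Theorem 5.6). It also estimates $F$, in near-optimal space when $p\ge4$.
- For $2\le p<4$, we prove the stronger lower bound $\widetilde\Omega(S)$ against all one-pass algorithms (see Theorem 6.5).

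**The transition at degree four.** A vector $\ell_p$ sampler uses about $n^{1-2/p}$ counters. Replacing each counter by a row of dimension $m$ costs $mn^{1-2/p}$, which is linear for large $d$. To do better, we must observe rows at low resolution.

The difficult case has a few long rows that are weakly correlated with many short rows. An algorithm can measure a long row accurately. Alternatively, it can learn from the short rows which directions matter, and use them to denoise a coarse measurement of the long row. For $p\ge4$, one of these options is always as cheap as finding a heavy diagonal entry. For $p<4$ both can be more expensive, and our lower bound shows that no other method does better.

**Scope.** The lower bounds also apply to the stronger pointwise guarantee $(1\pm\epsilon)\mu_A(i,j)\pm1/\operatorname{poly}(n)$ of [SXZ25]. The upper bound is in total variation, and its query procedure uses exhaustive search. We make no claim about running time.

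## 2 Related Work

**On sampling.** Our sampler uses random scalings [AKO11, JST11], exponential variables [JW21] and level sets [IW05]. The case $d=1$ of Theorem 4.2 is the classical $n^{1-2/p}$ barrier [BJKS04]. Mahabadi, Razenshteyn, Woodruff and Zhou [MRWZ20] sample rows of $AP$ by squared norm in $\widetilde O(d)$ space, where $P$ is given after the stream.

**On matrix products.** At $p=2$, $F$ is the fourth power of the Schatten 4-norm of $A$. Li and Woodruff estimate it for sparse matrices by sampling pairs of rows [LW16a], and prove tight sketching lower bounds using spiked Gaussian matrices [LW16b]. Both ideas are used here. These works already point to the answer at $p=2$, and our contribution is the range $p>2$.

Large entries of products and correlation matrices are recovered in [Pag13, CD17]. Zhang [Zha26] studies moments of the row sums of a cosine similarity matrix when whole vectors arrive. We know of no earlier sublinear-space sampler for $\mu_A$ in unrestricted dimension.

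**On sketching.** Reductions from turnstile algorithms to linear sketches begin with [LNW14]. Conditioning on memory states between random blocks is due to Hosseini, Lovett and Yaroslavtsev [HLY19]. Jiang, Liu and Yu [JLY26] handle integer streams of polynomial length. Lemma 6.1 is a variant of these reductions, which we prove in the form needed for sampling.

**On theoretical attention.** Nearly tight bounds for approximating softmax attention outputs appear in [CFI+26, LAK26]. There, keys arrive whole and the output is a weighted average of values.

**Organization.** Section 3 collects notation and tools. Section 4 gives the disjointness bound, Section 5 the sampler, and Section 6 the lower bound below degree four.

## 3 Preliminaries

The dimension $d$, the stream length and the integer increments are at most $\operatorname{poly}(n)$. The lower bounds require correctness for lengths and increments up to $n^{C_0}$, where $C_0$ is an absolute constant. Space is the number of bits kept between updates. A read-only random string is free in both the upper and lower bounds.

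Constants may depend on $p$, and $n$ is large. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for any desired constant $C$. For a matrix, $\|\cdot\|_p$ is the entrywise norm. We write $\ell_i=\|a_i\|_2$ and
$$S=n^{1-2/p}\sqrt m\,b,\qquad b=\max\{1,m^{(p-1)(4-p)/(2p)}\}.$$

**Lemma 3.1.** *For $A\in\mathbb R^{n\times m}$:*

1. $\sum_i\ell_i^{2p}\le F$.
2. $(\sum_i\ell_i^p)^2\le m^{p/2}F$.
3. $\sum_j|G_{ij}|^p\le\ell_i^p\sqrt F$ *for every $i$.*
4. $\|A\|_F^2\le n^{1-2/p}\sqrt m\,F^{1/p}$.

*Proof.* Part 1 counts only the diagonal.

Part 2 is a weighted Welch bound. Let $e,e'$ be independent, each equal to $a_i/\ell_i$ with probability proportional to $\ell_i^p$. The matrix $\mathbb E\,ee^\top$ has trace one, so $\mathbb E\langle e,e'\rangle^2\ge1/m$. By Jensen's inequality, $F/(\sum_i\ell_i^p)^2=\mathbb E|\langle e,e'\rangle|^p\ge m^{-p/2}$.

For part 3, let $p'$ be the conjugate exponent. If $\|z\|_{p'}=1$, then $\|A^\top z\|_2^2=z^\top Gz\le F^{1/p}$. By duality, $\|Aa_i\|_p\le\ell_iF^{1/(2p)}$.

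Part 4 follows from part 2 and Hölder's inequality. ∎

**Gaussian projections.** Let $\Pi\in\mathbb R^{m\times r}$ have independent $N(0,1/r)$ entries, with $r\ge\log n$. For fixed $x,y$, w.h.p.
$$\langle\Pi^\top x,\Pi^\top y\rangle=\langle x,y\rangle\pm O\big(\|x\|_2\|y\|_2\sqrt{\log n/r}\big).\tag{1}$$
For a bounded set $Z$, the Chevet–Gordon inequality [Ver18, §8.7] states that
$$\mathbb E\sup_{z\in Z}\|\Pi^\top z\|_2\le\sup_{z\in Z}\|z\|_2+r^{-1/2}\,\mathbb E\sup_{z\in Z}\langle g,z\rangle,\qquad g\sim N(0,I).$$
If $Z$ lies in the convex hull of $2n$ vectors of norm $O(1)$, Gaussian concentration therefore gives, w.h.p.,
$$\sup_{z\in Z}\|\Pi^\top z\|_2=O\Big(\sup_{z\in Z}\|z\|_2+\sqrt{\log n/r}\Big).\tag{2}$$

## 4 Sampler Lower Bound for Every Degree

In $t$-party set disjointness, each player holds a subset of $[n]$. Either the sets are pairwise disjoint, or they share one common element and are otherwise disjoint.

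**Theorem 4.1 ([Gro09, Jay09]).** *Distinguishing the two cases with bounded error requires $\Omega(n/t)$ bits of total blackboard communication.*

**Theorem 4.2.** *Every $(p,1/4)$-sampler uses $\widetilde\Omega(n^{1-2/p}\sqrt m)$ bits. So does every constant-factor estimator of $F$.*

*Proof.* By Hoeffding's inequality, there are $c_1,\dots,c_n\in\{\pm1\}^m$ with $|\langle c_i,c_j\rangle|=O(\sqrt{m\log n})$ for $i\ne j$. Take $t=\lceil n^{1/p}m^{-1/4}\log n\rceil$. Each player adds $c_i$ to row $i$ for every element $i$ of their set, and then posts the memory state.

A common element $i^*$ contributes diagonal mass $(t^2m)^p\ge n^2m^{p/2}\log^{2p}n$. All other entries contribute
$$O\big(nm^p+n^2(m\log n)^{p/2}+nt^p(m\log n)^{p/2}\big)=o\big((t^2m)^p\big),$$
where we used $m^{p/2}\le n$. The same expression bounds $F$ in the disjoint case, so an estimator distinguishes the cases.

In the intersecting case, a sampler returns $(i^*,i^*)$ with probability at least $3/4-o(1)$. The players verify the returned index using $t+O(\log n)=O(t)$ bits. With $M$ bits of memory, Theorem 4.1 gives $t(M+O(1))=\Omega(n/t)$. ∎

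## 5 Sampler Upper Bound

We may assume that $\epsilon$ is below a small constant. We may also assume $\epsilon\ge1/n$, since otherwise we can store $A$.

If $d>m':=\lceil n^{2/p}\epsilon^{-2}\log^2n\rceil$, first project the rows to $m'$ dimensions. By (1) and Lemma 3.1(1), the new Gram matrix satisfies, w.h.p.,
$$\|G'-G\|_p\le O\big(\sqrt{\log n/m'}\big)\Big(\sum_i\ell_i^p\Big)^{2/p}\le\epsilon\|G\|_p.$$
By Hölder's inequality, $\mu_A$ changes by $O(\epsilon)$.

In this section, therefore, $A$ is a real matrix that depends linearly on the stream, with $1/2\le F\le\operatorname{poly}(n)$. We let $m$ denote its number of columns and define $S,b$ with this $m$. This changes $S$ by a factor $\operatorname{poly}(1/\epsilon,\log n)$.

Set $L=(\log n/\epsilon)^{C_1}$ and $\Lambda=L^{C_2}$ for large constants $C_1,C_2$. We write $X\lesssim Y$ if $X\le L^CY$, where $C$ depends only on $p$. The constant $C_2$ is chosen last, so a factor $\sqrt\Lambda$ dominates every factor hidden by $\lesssim$.

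### 5.1 The sketch

**Lemma 5.1 (Noisy readout).** *Let $y\in\mathbb R^D$ be nonzero, let $B\ge\log^2n$, and let $H\in\mathbb R^{B\times D}$ be standard Gaussian. Then*
$$H^\top Hy/B=\lambda y+\sigma\xi,\qquad\xi\sim N(0,I_D),$$
*where w.h.p. $|\lambda-1|=O(\sqrt{\log n/B})$ and $0\le\sigma\le2\|y\|_2/\sqrt B$.*

*Proof.* Put $e=y/\|y\|_2$, $h=He$ and $H'=H-he^\top$. Given $h$, the vector $H'^\top h/\|h\|_2$ is standard Gaussian on $e^\perp$. Add $\zeta e$, with an independent $\zeta\sim N(0,1)$, to obtain $\xi$. The identity holds with $\lambda=(\|h\|_2^2-\zeta\|h\|_2)/B$ and $\sigma=\|y\|_2\|h\|_2/B$. Gaussian tail bounds finish the proof. ∎

Draw independent $u_i\sim\operatorname{Exp}(1)$ and $v_j\sim\operatorname{Unif}[0,1]$. For each power of two $r\le\operatorname{poly}(n)$, draw a Gaussian projection $\Pi_r$. Maintain independent sketches from Lemma 5.1, with $B=\lceil L^8\Lambda S\rceil$, of the two matrices
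$$\operatorname{diag}(u)^{-1/2}A\Pi_r\qquad\text{and}\qquad\operatorname{diag}(v)^{-1/2}A\Pi_r,$$
each viewed as a vector. An independent AMS sketch [AMS99] gives $N\in[\|A\|_F^2/2,\|A\|_F^2]$ w.h.p. We condition on $N$ and put $\theta=\Lambda S/N$.

W.h.p. all $u_i,v_j$ exceed $1/\operatorname{poly}(n)$, and their reciprocals, truncated there, have mean $O(\log n)$. By Markov's inequality, all sketched matrices have squared Frobenius norm at most $L\|A\|_F^2$, except with probability $O(\log^2n/L)$. Undoing the scalings gives *row readouts* and *column readouts*
$$\hat a_i^{(r)}=\lambda\Pi_r^\top a_i+\sigma\sqrt{u_i}\,\xi_i,\qquad\check a_j^{(r)}=\lambda'\Pi_r^\top a_j+\sigma'\sqrt{v_j}\,\xi'_j,\tag{3}$$
where $\lambda,\lambda'=1\pm1/L$ and $\sigma^2,\sigma'^2\le1/(L^6\theta)$. The statements below exclude the failure of these bounds.

To store each counter in $O(\log n)$ bits, round the coefficients of the linear map to a sufficiently small inverse polynomial. At query time, add $N(0,n^{-2})$ noise to each counter. Up to negligible total variation distance, the result is an exact sketch of the input extended by one coordinate equal to $1/n$. Thus (3) is unaffected.

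### 5.2 Subsampling the columns

Let $\chi(x)=\max\{0,1-|\log_2x|\}$, with $\chi(0)=0$. This function is Lipschitz, and $\sum_{k\in\mathbb Z}\chi(x/2^k)=1$ for $x>0$.

A *class* is a triple $c=(s,t,\gamma)$ of powers of two in $[n^{-C},n^C]$ with $t\le s$ and $\rho:=\gamma/(st)\le8$. There are $O(\log^3n)$ classes. Define
$$f_c(x,y,z)=(1+\mathbf 1[t<s])\,\chi(x/s)\,\chi(y/t)\,\chi(|z|/\gamma)\,|z|^p,\qquad\pi^c_{ij}=f_c(\ell_i,\ell_j,G_{ij}).$$
For large $C$,
$$\tfrac12\sum_c(\pi^c_{ij}+\pi^c_{ji})\le|G_{ij}|^p,\quad\text{with equality if }|G_{ij}|\ge n^{-3}.\tag{4}$$
The missing mass is an $O(n^{-4})$ fraction of $F$. The *ideal weights* are
$$w^c_{ij}=\pi^c_{ij}\,\mathbf 1[v_j\le\beta]/\beta,\qquad\beta=\min\{1,\theta t^2\rho^2\}.$$

For the analysis, rescale $A$, together with the classes and $N$, so that $F=1$. Lemma 3.1(4) gives $\theta\ge\Lambda b$. For a fixed class, let
$$I=\{i:s/4\le\ell_i\le4s\},\qquad J=\{j:t/4\le\ell_j\le4t\}.$$
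Lemma 3.1 gives
$$|I|\lesssim\min\{s^{-2p},s^{-p}m^{p/4}\},\qquad|J|\lesssim\min\{t^{-2p},t^{-p}m^{p/4}\}.\tag{5}$$
Only classes with $I\ne\emptyset$ will matter, so $t\le s\lesssim1$.

**Lemma 5.2.** *The total weight $W=\sum_{c,i,j}w^c_{ij}$ satisfies $\mathbb E|W-1|\le\epsilon^2$.*

*Proof.* Classes with $\beta=1$ have no variance, so fix a class with $\beta<1$. By Lemma 3.1(3), each column sum satisfies
$$\sum_i\pi^c_{ij}\lesssim\min\{t^p,|I|\gamma^p\}\le t^{p-2}|I|^{2/p}\gamma^2\le t^2\rho^2\cdot s^p|I|^{2/p}.$$
For $p\ge4$, (5) gives $s^p|I|^{2/p}\lesssim s^{p-4}\lesssim b$. For $p<4$, it gives
$$s^p|I|^{2/p}\lesssim s^p(s^{-2})^{p-2}(m^{1/4}/s)^{4-p}=m^{(4-p)/4}\le b.$$
Every column sum is thus $\lesssim\beta/\Lambda$. The variance of the class weight is at most $\sum_j(\sum_i\pi^c_{ij})^2/\beta\lesssim1/\Lambda$. Sum the standard deviations over the classes and use (4). ∎

### 5.3 Denoising a row with the sampled columns

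A row readout may be too noisy to give any one inner product directly. We instead test it against averages of columns. The next lemma, proved by Maurey's empirical method [Pis81], shows that few such averages are far apart.

Given vectors $(z_j)_{j\in V}$, a *signed $k$-average* is $z_\omega=k^{-1}\sum_j\omega_jz_j$, where $\omega\in\{0,\pm1\}^V$ has exactly $k$ nonzero entries.

**Lemma 5.3.** *Suppose $k\le|V|\le n$ and $\|z_j\|_2\le4$. Let $\Gamma$ be the Gram matrix of the $z_j$ with its diagonal set to zero, and put $\tau=k^{-2/p}\|\Gamma\|_p$. Then $\|z_\omega\|_2^2\le\tau+16/k$.*

*For any $\delta>0$, the sign patterns can be split into at most $(2n)^q$ cells, where $q=1+\lfloor\tau^2/\delta^4\rfloor$, so that averages in one cell are at distance $O(\delta+k^{-1/2})$.*

*Proof.* Since $\|\omega/k\|_{p'}=k^{-1/p}$, the norm bound follows from Hölder's inequality.

The vector $\Gamma\omega/k$ is the mean of $Y=\omega_j\Gamma_{*,j}$, where $j$ is uniform in the support of $\omega$. Average $q$ independent copies of $Y$. By symmetrization and Khintchine's inequality in each coordinate, the expected $p$-th power of the $\ell_p$ error is
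$$O\big(q^{-p/2}\,\mathbb E\|Y\|_p^p\big)=O\big(q^{-p/2}\|\Gamma\|_p^p/k\big).$$
Assign to $\omega$ a sequence of $q$ signed columns attaining this bound. There are at most $(2n)^q$ sequences. If $\omega,\omega'$ receive the same one, then
$$\|z_\omega-z_{\omega'}\|_2^2\le\Big\|\frac{\omega-\omega'}k\Big\|_{p'}\Big\|\frac{\Gamma(\omega-\omega')}k\Big\|_p+\frac{64}k=O\Big(\frac\tau{\sqrt q}+\frac1k\Big).\qquad∎$$

**Algorithm 1 (Estimating the weights of a class).** Put $\eta=\rho/L$. Choose powers of two $r_0\in[L^3,2L^3)$ and $r\in[L^3/\rho^2,2L^3/\rho^2)$.

1. Compute $\hat\ell_i=\|\hat a_i^{(r_0)}\|_2$ and $\check\ell_j=\|\check a_j^{(r_0)}\|_2$.
2. Let $V=\{j:v_j\le\beta,\ \check\ell_j\in[t/2,2t]\}$ and $y_j=\check a_j^{(r)}/t$.
3. For $1\le k\le|V|$, choose a maximal $\eta$-separated subset $\mathcal N_k$ of the signed $k$-averages of $(y_j)_{j\in V}$. Set $D_k=\max_{z\in\mathcal N_k}\|z\|_2\sqrt{\log(n|\mathcal N_k|)}$.
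4. Put $\nu_i^2=u_i/(\theta s^2)$. Call row $i$ *active* if $\nu_i^2\le\Lambda^{-1/2}$ and $\hat\ell_i\in[s/2,2s]$.
5. For active $i$, let $k_i$ be the least $k$ with $\nu_iD_k\le\eta$. Find $\hat x_i$ of norm at most $5$ with $|\langle z,\hat x_i-\hat a_i^{(r)}/s\rangle|\le\eta$ for all $z\in\mathcal N_{k_i}$. If no such $k$ exists, put $k_i=|V|+1$. If either search fails, put $\hat x_i=0$.
6. Set $\hat w^c_{ij}=f_c(\hat\ell_i,\check\ell_j,st\langle\hat x_i,y_j\rangle)/\beta$ for active $i$ and $j\in V$. All other estimates are zero.

By (1) and (3), w.h.p.
$$\hat\ell_i=\ell_i\pm O\Big(\frac{\ell_i+s}L\Big)\ \text{ if }\nu_i\le1,\qquad\check\ell_j=\ell_j\pm O\Big(\frac{\ell_j+t}L\Big)\ \text{ if }v_j\le\beta.\tag{6}$$
In particular, active rows lie in $I$, and $V\subseteq V^+:=\{j\in J:v_j\le\beta\}$.

Lemma 5.5 will show that row $i$ has fewer than $k_i$ inaccurate estimates. We first bound their total weight.

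**Lemma 5.4.** *Suppose $|I||J|\gamma^p\ge1/L$. With probability $1-O(1/L)$, every active row satisfies $(k_i-1)\gamma^p/\beta\le u_i/L$.*

*Proof.* Let $\Gamma$ be the off-diagonal Gram matrix of $z_j=a_j/t$, $j\in V^+$. By a union bound and Markov's inequality, with probability $1-O(1/L)$,
$$\min_{i\in I}u_i\ge\frac1{L|I|},\qquad|V^+|\le L\beta|J|,\qquad\|\Gamma\|_p^p\le\frac{L\beta^2}{t^{2p}}.\tag{7}$$
The hypothesis and (5) give
$$st\lesssim\rho,\qquad s\lesssim\rho m^{1/4}.\tag{8}$$

Fix an active row, write $u=u_i$, and put $k=\lceil u\beta/(L\gamma^p)\rceil$. It suffices to prove $k_i\le k$. This is immediate if $k>|V|$. Since $D_1=O(\sqrt{\log n})$, it is also immediate if $\nu_i\le\eta/L$. We may therefore assume
$$u\gtrsim\Lambda bs^2\rho^2.\tag{9}$$
For $p<4$, put $\rho_*=m^{-(p-1)/(2p)}$, so that $b=\rho_*^{p-4}$.

*Case 1: $p<4$ and $\rho<\rho_*$.* By (5), (8) and (9),
$$|J|\gamma^p\lesssim m^{p/4}(s\rho)^p\lesssim s^2\rho^2\,m^{(p-1)/2}\rho^{2p-4}\le bs^2\rho^2\lesssim u/\Lambda.$$
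Hence $|V|\le L\beta|J|<k$.

*Case 2: $p\ge4$ or $\rho\ge\rho_*$.* Now $\rho^{p-4}\lesssim b$. Also $\gamma\lesssim\rho^2$ by (8), so
$$\frac{\gamma^p}\beta\le\gamma^p+\frac{\gamma^{p-2}s^2}b\lesssim s^2\Big(\rho^{2p-2}+\frac{\rho^{2p-4}}b\Big)\lesssim bs^2\rho^4.$$
With (9), this gives $k\gtrsim\Lambda/\rho^2$, and so $k^{-1/2}\le\eta/L$.

Put $\alpha=\max\{1,s^2u^{-2/p}\}$. By (7), $\tau=k^{-2/p}\|\Gamma\|_p\lesssim\rho^2\alpha$. Apply Lemma 5.3 on $V^+$ with $\delta=\eta/L$. The averages have squared norm $\lesssim\rho^2\alpha$, the cells have diameter $O(\eta/L)$, and $q\lesssim\alpha^2$.

We next pass from $z_j$ to $y_j$. The cells do not depend on $\Pi_r$. Apply (2) to the set of averages and to the set of all differences within cells, noting that $\sqrt{\log n/r}=o(\eta)$. By a union bound over sign patterns, the readout noise in every average has norm at most
$$\frac\rho{L^3}\cdot O\Big(\frac{\sqrt r+\sqrt{k\log n}}{\sqrt k}\Big)=o(\eta).$$
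Thus each cell contains at most one point of $\mathcal N_k$, and these points have squared norm $\lesssim\rho^2\alpha$. It follows that $D_k^2\lesssim\rho^2\alpha^3$.

To obtain $\nu_iD_k\le\eta$, it remains to show $\nu_i^2\alpha^3\lesssim\Lambda^{-1/2}$. If $\alpha=1$, this holds because the row is active. Otherwise $u<s^p\lesssim1$, and
$$\nu_i^2\alpha^3\le\frac{s^4u^{1-6/p}}{\Lambda b}.$$
By (5) and (7), $s^2\lesssim u^{1/p}$. For $p\ge4$, the numerator is therefore $\lesssim u^{1-4/p}\lesssim1$.

For $p<4$, (9) also gives $s^2\lesssim u\rho_*^{2-p}$. Raise these two bounds on $s^2$ to the powers $3(p-2)/(p-1)$ and $(4-p)/(p-1)$, which sum to $2$, and multiply. The result is
$$s^4u^{1-6/p}\lesssim b^{(p-2)/(p-1)}\le b.\qquad∎$$

**Lemma 5.5.** *For each class there are $\Delta_i^c\ge0$, determined by $v$, with $\mathbb E\sum_i\Delta^c_i=O(1/L)$, such that with probability $1-O(1/L)$,*
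$$\sum_j|\hat w^c_{ij}-w^c_{ij}|\le O(u_i/L)+\Delta_i^c\qquad\text{for all }i.$$

*Proof.* Both weights are $O(\gamma^p/\beta)$ and vanish outside $I\times V^+$. If $|I||J|\gamma^p<1/L$, take $\Delta_i^c=O(|V^+|\gamma^p/\beta)$ on $I$ and zero elsewhere. Otherwise Lemma 5.4 applies, and we take
$$\Delta_i^c=\frac CL\sum_j|G_{ij}|^p\,\mathbf 1[v_j\le\beta]/\beta.$$

First suppose $\nu_i^2>\Lambda^{-1/2}$. Then the estimates are zero and $u_i\ge\sqrt\Lambda s^2$. The sum $\sum_jw^c_{ij}$ has mean $\lesssim s^p\lesssim s^2$ by Lemma 3.1(3). Its independent terms are $\lesssim\gamma^p+\gamma^{p-2}s^2\lesssim s^2$. By a Chernoff bound, w.h.p. the sum is $\lesssim s^2$, and hence at most $u_i/L$.

Next suppose $i$ is active, and put $x_i=\lambda\Pi_r^\top a_i/s$. By (1) and (3), w.h.p. $\|x_i\|_2\le5$ and
$$st\langle x_i,y_j\rangle=G_{ij}\pm O\big((|G_{ij}|+\gamma)/L\big)\qquad(j\in V).\tag{10}$$
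The nets are independent of $\xi_i$, so w.h.p. $|\langle z,\xi_i\rangle|=O(D_k)$ for all $k$ and all $z\in\mathcal N_k$. The noise in $\hat a_i^{(r)}/s$ has coefficient at most $\nu_i/L^3$. Therefore $x_i$ is feasible in Step 5 whenever $k_i\le|V|$.

In that case $|\langle z,\hat x_i-x_i\rangle|\le2\eta$ on the net, and this quantity is at most $12\eta$ on every signed $k_i$-average. So fewer than $k_i$ columns have $|\langle y_j,\hat x_i-x_i\rangle|>12\eta$, since $k_i$ such columns would give a larger average. The same conclusion is trivial if $k_i=|V|+1$.

By Lemma 5.4, these exceptional columns contribute error $O(u_i/L)$. For the other columns of $V$, (10) holds with $\hat x_i$ in place of $x_i$. By (6) and the Lipschitz property of $\chi$, the value of $f_c$ changes by $O(\gamma^p/L)$. Both values vanish unless $|G_{ij}|\in[\gamma/4,4\gamma]$, so $\Delta_i^c$ covers this error.

The remaining pairs have $\nu_i^2\le\Lambda^{-1/2}$ and $j\in V^+$, but fail a norm test. For them $\hat w^c_{ij}=0=f_c(\hat\ell_i,\check\ell_j,G_{ij})/\beta$, and the same Lipschitz bound applies. ∎

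### 5.4 From weights to a sample

**Theorem 5.6.** *There is a $(p,\epsilon)$-sampler using $S\cdot\operatorname{poly}(1/\epsilon,\log n)$ bits. The same space suffices to estimate $F$ within a factor $1\pm\epsilon$ with probability $2/3$.*

*Proof.* Let $\hat W_i=\sum_{c,j}\hat w^c_{ij}$. Choose $i$ maximizing $\hat W_i/u_i$. Then choose $j$ with probability proportional to $\sum_c\hat w^c_{ij}$, and output $i,j$ in random order.

Consider first the same procedure with ideal weights, whose row sums we call $W_i$. These weights are independent of $u$. Given $v$, the procedure therefore selects $(i,j)$ with probability $\sum_cw^c_{ij}/W$. Since $\sum_{c,i,j}w^c_{ij}|1/W-1|=|W-1|$, Lemma 5.2 and (4) show that its output is $O(\epsilon)$-close to $\mu_A$.

We now couple the two procedures. For $\Delta_i=\sum_c\Delta_i^c$,
$$\Pr\Big[\max_i\Delta_i/u_i>\epsilon^4\Big]\le\epsilon^{-4}\,\mathbb E\sum_i\Delta_i\le\epsilon.$$
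By Lemma 5.5 and a union bound over classes, with probability $1-O(\epsilon)$ the total error in every row $i$ is at most $2\epsilon^4u_i$.

With probability $1-\epsilon$ we have $W=1\pm\epsilon$. Given $v$, the minimum of $u_i/W_i$ is exponential with rate $W$. Given also the minimizer, the gap to the next value is exponential with rate at most $W$. So with probability $1-O(\epsilon)$, the minimum is at most $1/\epsilon$ and the gap is at least $\epsilon$.

On these events, the largest $W_i/u_i$ is at least $\epsilon$ and exceeds all others by $\epsilon^3/2$. Both procedures choose the same row, and their conditional laws for $j$ differ by $O(\epsilon^3)$.

Finally, in the original units, $\max_i\hat W_i/u_i=(1\pm O(\epsilon))F/E$ with probability $1-O(\epsilon)$, where $E\sim\operatorname{Exp}(1)$. The median of $O(\epsilon^{-2})$ independent copies, multiplied by $\ln2$, estimates $F$. Rescaling $\epsilon$ completes the proof. ∎

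## 6 Sampler Lower Bound Below Degree Four

Here $2\le p<4$, and again $m=\min\{d,\lfloor n^{2/p}\rfloor\}$. Unused columns of $A$ are zero. We assume $m\ge\log^{20}n$, since otherwise Theorem 4.2 suffices.

### 6.1 From streams to linear measurements

**Lemma 6.1.** *Consider a one-pass turnstile algorithm on $\mathbb Z^D$, $D\le n^2$, with $M$ bits of memory. There is a random pair $(P,\operatorname{Dec})$, where $P$ has orthonormal rows, at most $12M$ in expectation, and $\operatorname{Dec}$ is a randomized map, with the following property. For every $x\in[-n,n]^D$ there is a random stream, with length and increments at most $n^{C_0}$, such that:*

1. *With probability $1-o(1)$, its final vector is a positive multiple of some $x'$ with $\|x'-x\|_\infty\le n^{-20}$.*
2. *The algorithm's output on this stream is within total variation distance $o(1)$ of $\operatorname{Dec}(Px)$.*

*The stream is independent of the algorithm's random string, and the errors are uniform in $x$.*

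*Proof.* Put $T=n^{500}$, $\sigma=T^{2/5}$ and $R=T^{9/20}$. Draw independent $X_1,\dots,X_T,g\sim N(0,I_D)$, and let
$$Z=Rx+\sigma g-\sum_kX_k.$$
Feed the blocks $TX_1,\dots,TX_T,TZ$, with coordinates rounded to integers and clipped at $\pm T^3$. W.h.p. nothing is clipped, and the final vector divided by $TR$ is $x\pm O(n^{-25}\sqrt{\log n})$. This proves part 1.

Fix the random string, and let $w=(w_0,\dots,w_T)$ be the memory states at the boundaries of the first $T$ blocks. Given $w$, the $X_k$ are independent. Each is a Gaussian conditioned on the set of blocks taking $w_{k-1}$ to $w_k$. Let $q_k$ be the Gaussian measure of this set, and let $e_k,C_k$ be the conditional mean and covariance.

The conditional law has relative entropy $\ln(1/q_k)$ from the standard Gaussian. Since Gaussians maximize entropy for a given covariance,
$$\tfrac12(\operatorname{tr}C_k-D-\ln\det C_k)\le\ln(1/q_k).$$
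Moreover, $\mathbb E\ln(1/q_k)=H(w_k\mid w_{k-1})\le M$. By convexity, the eigenvalues $c_l$ of $\bar C=T^{-1}\sum_kC_k$ satisfy
$$\mathbb E\sum_l\tfrac12(c_l-1-\ln c_l)\le M.$$
Each term is nonnegative, and an eigenvalue below $1/2$ contributes more than $1/12$. Let the rows of $P$ be orthonormal eigenvectors for the eigenvalues below $1/2$.

Given $w$, replace the $X_k$ one at a time by independent $N(e_k,C_k)$ vectors, as in Lindeberg's method. For any measurable $f$ with values in $[0,1]$, the function $y\mapsto\mathbb Ef(y+\sigma g)$ has third directional derivatives $O(\sigma^{-3})$. The first two moments agree in each replacement. The third absolute central moments of both vectors average to $O(D^{3/2})$ over $w$. By Taylor's theorem, the expected total variation distance between the conditional law of $Z$ and
$$N\Big(Rx-\sum_ke_k,\ T\bar C+\sigma^2I\Big)$$
is $O(TD^{3/2}/\sigma^3)=o(1)$.

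Now replace $x$ by $P^\top Px$. The mean moves only along eigenvectors of variance at least $T/2$, so this costs $O(R\|x\|_2/\sqrt T)=o(1)$. The map $\operatorname{Dec}$ draws $Z$ from the resulting Gaussian and runs the last block from state $w_T$. ∎

### 6.2 The hard distribution

Define
$$h=\lceil m^{1-2/p}\log^4n\rceil,\qquad\rho=(hm)^{-1/4},\qquad n_I=\lceil h^{p/2}\rceil,\qquad n_J=\lfloor m^{p/2}/2\rfloor,$$
$$s^p=\frac n{n_I}\Big(\frac hm\Big)^{p/4},\qquad t^p=\frac n{n_J}.$$
Then $\log^4n\le h\le m/\log^4n$. Also $s^2=\Theta(n^{2/p}\rho^2)$, $t^2=\Theta(n^{2/p}/m)$, and $s,t\ge1$.

Choose uniformly random disjoint sets $I,J\subseteq[n]$ of sizes $n_I,n_J$. Draw independent $g_k\sim N(0,I_h)$ and put
$$(\phi_k,\delta_k)=\begin{cases}(sg_k/\sqrt h,\ 1),&k\in I,\\(t\rho g_k,\ t),&k\in J,\\(0,\ 1),&\text{otherwise}.\end{cases}$$
Given these choices, the $m$ columns of $A$ are independent $N(0,K)$ vectors, where
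$$K_{kl}=\langle\phi_k,\phi_l\rangle+\delta_k^2\,\mathbf 1[k=l].$$
For $(i,j)\in I\times J$, let $z_{ij}=\langle g_j,g_i\rangle/\|g_i\|_2$, which is standard normal. For a constant $\zeta\in(0,1)$, define
$$\mathcal B_\zeta=\{(i,j)\in I\times J:|z_{ij}|\le\zeta\}.$$
We show that a correct sampler often lands in $I\times J$ while avoiding $\mathcal B_\zeta$, and that a small sketch cannot do so.

**Lemma 6.2.** *There are constants $c,C>0$, independent of $\zeta$, with $\mathbb E\mu_A(I\times J)\ge c$ and $\mathbb E\mu_A(\mathcal B_\zeta)\le C\zeta^p+o(1)$.*

*Proof.* Put $F_0=n^2m^{p/2}=n_In_J(st\rho m)^p$. W.h.p. every row has $\ell_k^2\ge m/2$, so $F=\Omega(F_0)$ by Lemma 3.1(2).

For an upper bound, $G_{kl}$ is a sum of $m$ conditionally independent Gaussian products. Hence
$$\mathbb E[|G_{kl}|^p\mid K]=O\big(m^p|K_{kl}|^p+m^{p/2}(K_{kk}K_{ll})^{p/2}\big).$$
In expectation, the second terms sum to $O(m^{p/2}(n_Is^p+n_Jt^p+n)^2)=O(F_0)$. The contributions to $\mathbb E\|K\|_p^p$ are, up to constants:

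- $n_Is^{2p}+n_Jt^{2p}+n$ from the diagonal;
- $n_I^2s^{2p}h^{-p/2}$ from the rest of $I\times I$;
- $n_J^2t^{2p}m^{-p/2}$ from the rest of $J\times J$;
- $n_In_J(st\rho)^p$ from $I\times J$ and $J\times I$.

Each is $O(n^2m^{-p/2})$. Thus $\mathbb EF=O(F_0)$, and $F=O(F_0)$ with probability at least $1/2$.

W.h.p., for all $(i,j)\in I\times J$,
$$G_{ij}=st\rho m\,z_{ij}\frac{\|g_i\|_2}{\sqrt h}\pm O(st\sqrt{m\log n})=st\rho m\,(z_{ij}\pm o(1)).$$
Here we used $h\ge\log^4n$ and $\rho\sqrt m\ge\log n$. For each $i$, the $z_{ij}$ are independent over $j$, so w.h.p. at least a quarter have magnitude at least one. The unnormalized mass of $I\times J$ is therefore $\Omega(F_0)$, while that of $\mathcal B_\zeta$ is at most $(2\zeta)^pF_0$. ∎

### 6.3 A small sketch cannot favor correlated pairs

The decoder chooses among polynomially many pairs. We therefore need a multiplicative comparison of probabilities with very small additive error.

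**Lemma 6.3.** *Suppose $\Sigma,\Sigma'\succeq\Sigma_0\succ0$ and $\|\Sigma_0^{-1/2}(\Sigma-\Sigma')\Sigma_0^{-1/2}\|_F\le\log^{-2}n$. For every measurable $f$ with values in $[0,1]$,*
$$\mathbb E_{N(0,\Sigma)}f\le2\,\mathbb E_{N(0,\Sigma')}f+n^{-10}.$$

*Proof.* The eigenvalues $\kappa_l$ of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$ satisfy $\|\kappa\|_2\le\log^{-2}n$. Under $N(0,\Sigma)$, the log-likelihood ratio is distributed as
$$\tfrac12\sum_l\big(\kappa_lY_l^2-\ln(1+\kappa_l)\big)=\tfrac12\sum_l\kappa_l(Y_l^2-1)+O(\|\kappa\|_2^2),$$
where the $Y_l$ are independent standard normals. By Bernstein's inequality, this is $O(\|\kappa\|_2\log n)\le\ln2$ except with probability $n^{-10}$. ∎

**Lemma 6.4.** *Fix $P$ with at most $S/\log^{20}n$ orthonormal rows. The output $o$ of any randomized decoder applied to $P\operatorname{vec}(A)$ satisfies*
$$\Pr[o\in\mathcal B_\zeta]\ge\frac\zeta4\Pr[o\in I\times J]-o(1).$$

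*Proof.* Let $M'$ be the number of rows of $P$. Write $P\operatorname{vec}(A)=\sum_kP_ka_k$. Then $\sum_kP_kP_k^\top$ is the identity and $\sum_k\|P_k\|_F^2=M'$. Define
$$\Psi=s^2\sum_{k\in I}\|P_k\|_F^2+t^2\rho^2\sum_{k\in J}\|P_k\|_F^2.$$
Averaging over $I,J$,
$$\rho^2\,\mathbb E\Psi=O\left(\frac{M'}{n^{1-2/p}}\Big(\frac{h^{p/2-1}}m+\frac{m^{p/2-2}}h\Big)\right)=O\Big(\frac{M'\log^4n}S\Big).$$
The value of $h$ was chosen to balance these two terms. By Markov's inequality, $\rho^2\Psi\le\log^{-15}n$ with probability $1-o(1)$. Fix such $I,J$.

Fix $(i,j)\in I\times J$, and write $e=g_i/\|g_i\|_2$ and $z=z_{ij}$. Condition on every $g_k$ with $k\ne j$, and on the component of $g_j$ orthogonal to $e$. The variable $z$ remains standard normal. Put
$$\Sigma_0=\sum_k\delta_k^2P_kP_k^\top,\qquad Q=tP_j,\qquad U=\sum_{k\ne j}\langle\phi_k,e\rangle P_k.$$
Given $z$, the sketch is a centered Gaussian with covariance $\sum_{k,l}K_{kl}P_kP_l^\top$. Expanding the $\phi_k$ in an orthonormal basis containing $e$, this covariance is
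$$\Sigma(z)=\Sigma_0+\Sigma_1+(U+z\rho Q)(U+z\rho Q)^\top,$$
where $\Sigma_1\succeq0$ does not depend on $z$.

W.h.p. over the conditioned variables, $\|U\|_F=O(\sqrt{\Psi\log n})$. Indeed, the term $k=i$ has norm at most $2s\|P_i\|_F$. Given $g_i$, the other terms sum to a centered Gaussian matrix with expected squared norm at most $\Psi$.

The matrix $\Sigma_0$ dominates both the identity and $QQ^\top$. Hence $\Sigma_0^{-1/2}$ and $\Sigma_0^{-1/2}Q$ have operator norm at most one. Also $\rho\|Q\|_F\le\sqrt\Psi$. For $|z|,|z'|\le\log n$, it follows that
$$\big\|\Sigma_0^{-1/2}(\Sigma(z)-\Sigma(z'))\Sigma_0^{-1/2}\big\|_F\le2|z-z'|\,\rho\|U\|_F+|z^2-z'^2|\,\rho^2\|Q\|_F\le\log^{-2}n.$$

Let $f(z)$ be the conditional probability of outputting $(i,j)$. Lemma 6.3 gives $f(z')\le2f(z)+n^{-10}$ in this range. Averaging over a standard normal $z'$ yields
$$f(z)\ge\tfrac12\,\mathbb Ef(z')-n^{-10}\qquad\text{for }|z|\le\zeta.$$
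Since $\Pr[|z|\le\zeta]\ge\zeta/2$, removing the conditioning on the $g_k$ gives
$$\Pr[o=(i,j),\ |z_{ij}|\le\zeta\mid I,J]\ge\frac\zeta4\Pr[o=(i,j)\mid I,J]-O(n^{-10}).$$
Sum over the at most $n^2$ pairs and average over $I,J$. ∎

**Theorem 6.5.** *For $2\le p<4$, there is $\epsilon_p>0$ such that every $(p,\epsilon_p)$-sampler uses $S/\operatorname{polylog}n$ bits.*

*Proof.* Suppose a $(p,\epsilon)$-sampler uses $M\le S/\log^{21}n$ bits. Apply Lemma 6.1 with $x=\operatorname{vec}(A)$, where $A$ is drawn from the hard distribution. The pair $(P,\operatorname{Dec})$ is independent of this instance, and $P$ has at most $S/\log^{20}n$ rows with probability $1-o(1)$.

W.h.p. the entries of $A$ have magnitude at most $n$, and $F\ge1$. Perturbing each entry by $n^{-20}$ changes each $G_{ij}$ by $O(n^{-18})$. Since $|G_{ij}|\le n^3$ and $p<4$, it changes $\mu_A$ by $o(1)$. Hence $\operatorname{Dec}(P\operatorname{vec}(A))$ has law within $\epsilon+o(1)$ of $\mu_A$.

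Lemmas 6.2 and 6.4 now give
$$\frac\zeta4(c-\epsilon)\le C\zeta^p+\epsilon+o(1).$$
Choose $\zeta$ with $C\zeta^{p-1}\le c/16$, and take $\epsilon=\epsilon_p=c\zeta/32$. The left side is at least $4c\zeta/32$ and the right side is at most $3c\zeta/32+o(1)$, a contradiction. ∎

Theorems 4.2, 5.6 and 6.5 together prove Theorem 1.2.

## 7 Conclusions

We determined, up to polylogarithmic factors, the one-pass turnstile space complexity of tied polynomial self-attention sampling for every degree $p\ge2$. In high dimension, degree four is the cheapest, at $\widetilde\Theta(n^{3/4})$ bits.

Two questions remain. The first is whether the same space can be achieved with polynomial query time. The second is whether estimating $F$ is cheaper than sampling when $2<p<4$, since the argument of Section 6 uses the fact that a sampler must name a pair.
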